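\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Aone}{\textbf{\textit{A1}}}
\newcommand{\Atwo}{\textbf{\textit{A2}}}

\title{On the Complexity of Optimal Control for Impulsive Hybrid Systems with Twist on Surfaces}
\author{Claude}
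\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies global optimality for autonomous impulsive hybrid systems on surfaces, with a prescribed sequence of $L$ discrete states, closed switching curves, and free switching and terminal times. The costs of the arcs between consecutive switching curves are assumed to be given by uniformly analytic functions satisfying a twist condition. This is verified for two classes of nonlinear systems whose jumps are analytic diffeomorphisms. The Hybrid Minimum Principle may have exponentially many locally optimal solutions in this setting. We prove that the switching states of the globally optimal trajectories, from a given initial state to all points of the terminal curve, nevertheless lie on $L^{O(\log L)}$ uniformly analytic one-parameter families of extremals. Given an oracle for the arc costs, the global optimum can then be computed to accuracy $\epsilon$ in time $L^{O(\log L)}(\log(1/\epsilon))^{O(1)}$. In dimension three, for flat minimum time systems with five fixed analytic invertible jumps, $2^{\Omega(\sqrt L)}$ families may be needed, and computing the optimal cost to accuracy $2^{-L}$ is NP-hard.
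\end{abstract}

\section{Introduction}

Necessary conditions for hybrid optimal control are well developed, see e.g.\ \cite{GP,SC,Suss99}. Taringoo and Caines \cite{TC} derived the Hybrid Minimum Principle (HMP) for autonomous impulsive systems on Riemannian manifolds with a prescribed sequence of discrete states. They illustrated it with a system which crosses a succession of closed switching curves on a torus. Their Gradient Geodesic-HMP algorithm, like the algorithms of \cite{SC,TCLie}, is a descent method for the cost as a function of the switching data. With $L$ arcs this function can have $2^{L-1}$ local minima (Example \ref{ex}). Two questions remain: how much of the set of HMP extremals is needed to describe the globally optimal trajectories, and at what cost can those trajectories be found?

The theory of regular synthesis \cite{Bolt,Suss87} addresses the first question by qualitative finiteness theorems. For the second, there are global methods based on dynamic programming and convex relaxation \cite{HR,ZMV}. For a prescribed sequence in a fixed dimension, dynamic programming on a grid attains accuracy $\epsilon$ in time polynomial in $L$ and $1/\epsilon$, which is exponential in the number of correct digits. The methods of \cite{Bach} for continuous submodular functions have the same dependence on $\epsilon$. Real algebraic methods \cite{Ren} have bounds exponential in $L$. The chain structure of the cost does not by itself remove this alternative, since minimizing a quartic polynomial on a cube is strongly NP-hard even when the variables interact along a path \cite{DK}.

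We show that on surfaces both exponentials can be avoided. We assume that the switching curves are closed, that the times are free, and that the arc costs are uniformly analytic and satisfy a twist condition (\Aone\ and \Atwo\ below). The cost need not be convex in the switching states, and its minimizers may be degenerate or nonunique. Under these hypotheses the optimal trajectories from a given initial state lie on $L^{O(\log L)}$ analytic families of extremals with uniform bounds (Theorem \ref{main}). With an oracle for the arc costs, $n$ digits of the value function can be computed in time $L^{O(\log L)}n^{O(1)}$ (Theorem \ref{alg}). A version for $C^r$ data has running time $L^{O(\log L)}\epsilon^{-O(1/r)}$ (Corollary \ref{smooth}). In dimension three the bound on the number of families is false and the computational problem is NP-hard (Theorem \ref{hard}). We do not know whether $L^{O(\log L)}$ can be replaced by a polynomial. Grazing trajectories and prescribed terminal times are not treated.

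The closest precedent for this dependence on dimension is in computational geometry. Weighted shortest paths among planar polygons can be found with logarithmic dependence on the accuracy \cite{MP}, while shortest paths among polyhedra are NP-hard to find \cite{CR}. In those problems the cost is convex once the sequence of crossed edges is known. Here the sequence is known and the whole difficulty is the nonconvexity that remains. Our families are analytic charts of the kind used by Yomdin \cite{Yom}. The general estimates of \cite{Yom,BN} give a local exponential growth rate $O(\log|\log\delta|/|\log\delta|)$ at resolution $\delta$, which for polynomially small $\delta$ still allows nearly exponential growth in $L$. Piecewise polynomial approximability, which we deduce for the value function, was studied in \cite{DL} for scalar conservation laws with a flux independent of position.

The proof uses the classical fact that minimizers of a twist problem do not cross \cite{ALD,Ban}. We bisect the sequence of arcs, much as in Gusfield's bound for parametric shortest paths \cite{Gus}. Since the optimal trajectories are totally ordered, the numbers of charts for the two halves add instead of multiplying. The main step is to eliminate the middle switching state at polynomial cost. The function to be inverted changes from one optimal trajectory to the next along a set of unknown complexity, and Lemma \ref{cover} controls this by counting complex zeros.

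Section \ref{sec2} defines the systems and states the hypotheses. Section \ref{sec3} collects the facts about extremals that we need. Section \ref{sec4} contains the results for surfaces and Section \ref{sec5} those for dimension three. The longer proofs are in Appendices \ref{appA}--\ref{appD}.

\section{Hybrid Systems}\label{sec2}

We use the framework of \cite{TC}, allowing also switching costs and unbounded control sets.

\begin{definition}
Let $\M$ be a manifold and $q_0,\dots,q_{L-1}$, $L\ge2$, a prescribed sequence of discrete states. In state $q_k$ a \emph{hybrid trajectory} satisfies $\dot x=f_{q_k}(x,u)$, with a bounded measurable control $u(t)\in U_{q_k}$, until the first time $t_{k+1}$ at which it meets the hypersurface $\Sw_{k+1}$. This meeting must be transversal. If $k+1<L$, the state then jumps to $\zeta_{k+1}(x(t_{k+1}^-))$ and the discrete state becomes $q_{k+1}$. The trajectory ends on $\Sw_L$. Its \emph{cost} is
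\[
J=\sum_{k=0}^{L-1}\int_{t_k}^{t_{k+1}}l_{q_k}(x,u)\,dt+\sum_{k=1}^{L-1}\sigma_k(x(t_k^-)).
\]
The times $t_1,\dots,t_L$ are not prescribed.
\end{definition}

For uniform notation we write the initial state as $\zeta_0(s_0)$, with $s_0$ on an auxiliary hypersurface $\Sw_0$, and put $\sigma_0=0$. For $s\in\Sw_k$ and $s'\in\Sw_{k+1}$, the \emph{arc cost} $c_k(s,s')$ is $\sigma_k(s)$ plus the infimum of the running cost of admissible arcs in state $q_k$ from $\zeta_k(s)$ to $s'$. The \emph{hybrid value functions} are
\begin{equation}\label{value}
v_m(y)=\inf\Big\{\sum_{k<m}c_k(s_k,s_{k+1}):\ s_k\in\Sw_k,\ s_m=y\Big\},\qquad y\in\Sw_m,\quad 1\le m\le L.
\end{equation}

Until Section \ref{sec5}, $\M$ is a surface, each $\Sw_k$ is a closed curve identified with $\T=\R/\Z$, and $s_0=0$. Let $B$, $K$ and $1/\rho$ be positive integers. We assume the following for every $k$.

\medskip\noindent
\Aone: There is a real function $h_k$ on the band $|x'-x|<B+1$ with $h_k(x+1,x'+1)=h_k(x,x')$, such that $c_k(s,s')\le h_k(x,x')$ for every lift $(x,x')$ of $(s,s')$ in the band. For each $(s,s')$, equality holds for some lift with $|x'-x|\le B$.

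\medskip\noindent
\Atwo: (Analyticity and twist) The function $h_k$ extends holomorphically to
\[
\Nb=\{(x,x')\in\C^2:\ |\operatorname{Re}(x'-x)|<B+1,\ |\operatorname{Im}x|<\rho,\ |\operatorname{Im}x'|<\rho\}.
\]
On $\Nb$, $h_k$ and its partial derivatives of order at most three are bounded by $K$, and $\operatorname{Re}\partial_{12}h_k\le-1/K$.

\medskip
The results of Sections \ref{sec3} and \ref{sec4} use only (\ref{value}), \Aone\ and \Atwo. There the constants denoted by $C$ or implied by $O(\cdot)$ depend only on $B$ and $K$ unless otherwise stated, and we put $\Lambda=6K^2$.

\begin{proposition}\label{classes}
Let the discrete states, jumps and switching costs be taken from a fixed finite list of analytic data. Suppose that each discrete state has an annulus bounded by an entry curve and an exit curve, the latter being its switching manifold. Suppose that the initial state is on the first entry curve, and that each jump maps an exit curve diffeomorphically onto the next entry curve. Let each discrete state be of one of the following kinds.
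\begin{itemize}
\item[(i)] The annulus is $[z^-,z^+]\times\T$, with entry at $z^-$, and
\[
\dot z=a(z,\theta),\quad \dot\theta=b(z,\theta)+c(z,\theta)u,\quad u\in\R,\quad l=l^0(z,\theta)+\tfrac12u^2,
\]
where $a>0$ and $c\neq0$ everywhere.
\item[(ii)] The annulus is homotopically nontrivial and has convex boundary in a complete Riemannian cylinder of nonpositive curvature. The admissible velocities are those of norm at most one, and $l=1$.
\end{itemize}
Then, after a bounded number of trivial switchings is inserted in each arc, \Aone\ and \Atwo\ hold with $B,K,\rho$ independent of $L$ and of the sequence.
\end{proposition}

\begin{proof} See Appendix \ref{appA}. \end{proof}

\section{The Hybrid Minimum Principle on Switching Curves}\label{sec3}

\subsection{Extremals and Analytic Families}

For $\gamma=(\gamma_0,\dots,\gamma_L)$ put $W(\gamma)=\sum_kh_k(\gamma_k,\gamma_{k+1})$, and regard the $v_m$ as periodic functions on $\R$. By \Aone, $W(\gamma)\ge v_L(\gamma_L)$ for every real $\gamma$ with $\gamma_0=0$ and steps smaller than $B+1$. Define
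\[
\Op=\{\gamma\in\R^{L+1}:\ \gamma_0=0,\ |\gamma_{k+1}-\gamma_k|\le B\text{ for all }k,\ W(\gamma)=v_L(\gamma_L)\}.
\]
The switching states of any trajectory which is optimal for its endpoint lift to an element of $\Op$. By compactness, every point of $\Sw_L$ is the endpoint of some element of $\Op$. Varying $\gamma_k$ shows that elements of $\Op$ satisfy
\begin{equation}\label{EL}
\partial_2h_{k-1}(\gamma_{k-1},\gamma_k)+\partial_1h_k(\gamma_k,\gamma_{k+1})=0,\qquad 0<k<L.
\end{equation}
We call solutions of (\ref{EL}) \emph{extremals}. Since $\partial_1h_k(x,\cdot)$ is strictly decreasing, a real extremal in the band is determined by its first two terms.

For the systems of Proposition \ref{classes} without switching costs, the two terms in (\ref{EL}) are the components of $-p(t_k^-)$ and $T^*\zeta_k(p(t_k))$ along $\Sw_k$, where $p$ is the adjoint process. Thus (\ref{EL}) is the jump condition $p(t_k^-)=T^*\zeta_k(p(t_k))+\mu\,dN$ of \cite{TC}. The Hamiltonian vanishes on every arc because the times are free.

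\begin{definition}\label{family}
An \emph{analytic family} is a holomorphic map $X=(X_0,\dots,X_L)$ from the open unit disc $\D$ to $\C^{L+1}$, real on the real axis, such that $X_0=0$, $(X_k,X_{k+1})\in\Nb$ for all $k$, and every $X(t)$ satisfies (\ref{EL}). It \emph{covers} the extremals $X(t)$ with $t\in[-\frac12,\frac12]$.
\end{definition}

Since $|\operatorname{Im}X_k|<\rho$, the Borel--Carath\'eodory inequality gives
\begin{equation}\label{lip}
|X_k(t)-X_k(t_0)|\le8\rho|t-t_0|,\qquad t_0\in[-\tfrac12,\tfrac12],\quad t\in\C,\quad |t-t_0|\le\tfrac14 .
\end{equation}
This bound is independent of $L$, so the number of families needed to cover a set of extremals measures its complexity.

\begin{example}\label{ex}
This is a standard construction, cf.\ \cite{AA}. The system $\dot z=1$, $\dot\theta=u$, $l=u^2/2$, with switching cost $\sin^2 2\pi\theta$ on the curves $z=k$, has $h_k=\frac12(x'-x)^2+\sin^22\pi x$. Fix $\gamma_0=\gamma_L=0$, choose $e_k\in\{0,\frac12\}$, and minimize $W$ on the box $|\gamma_k-e_k|\le\frac18$. On the faces of the box the switching cost contributes an outward derivative $2\pi$, and the quadratic terms contribute at most $\frac32$ in modulus. So the minimum is interior. This gives $2^{L-1}$ local minimizers which are pairwise at least $\frac14$ apart in the maximum norm. By (\ref{lip}), exponentially many analytic families are needed to cover them.
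\end{example}

\subsection{Order and Continuation}

The first lemma is the crossing lemma of Aubry--Mather theory \cite{ALD,Ban}. We include the proof to record the constant.

\begin{lemma}\label{order}
The set $\Op$ is totally ordered componentwise. For $\gamma,\gamma'\in\Op$,
\begin{equation}\label{harnack}
|\gamma_l-\gamma'_l|\le\Lambda^L|\gamma_k-\gamma'_k|,\qquad 0<k<L,\quad 0\le l\le L.
\end{equation}
In particular $\gamma\mapsto\gamma_k$ is strictly increasing on $\Op$ for $0<k<L$.
\end{lemma}

\begin{proof}
The componentwise minimum $\gamma\wedge\gamma'$ and maximum $\gamma\vee\gamma'$ have steps at most $B$, and their endpoints are $\gamma_L$ and $\gamma'_L$ in some order. If $\gamma-\gamma'$ has opposite signs at $k$ and $k+1$, the rectangle spanned by $(\gamma_k,\gamma_{k+1})$ and $(\gamma'_k,\gamma'_{k+1})$ lies in the band. The quantity $W(\gamma\wedge\gamma')+W(\gamma\vee\gamma')-W(\gamma)-W(\gamma')$ is the sum of the integrals of $\partial_{12}h_k<0$ over these rectangles. By optimality there is no such $k$, and both $\gamma\wedge\gamma'$ and $\gamma\vee\gamma'$ belong to $\Op$.

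Put $d_k=|\gamma_k-\gamma'_k|$. Subtracting the equations (\ref{EL}) for these two sequences gives $\beta d_{k-1}+\beta'd_{k+1}=\alpha d_k$ with $\beta,\beta'\ge1/K$ and $|\alpha|\le2K$. Hence $d_{k\pm1}\le2K^2d_k$ for $0<k<L$, which proves (\ref{harnack}). If $\gamma\ne\gamma'$, the difference therefore has no interior zero, and so it has constant sign.
\end{proof}

\begin{lemma}\label{step}
Let $\gamma\in\Op$ and $0<k<L$. For complex $(x,y)$ with $e:=\max(|x-\gamma_{k-1}|,|y-\gamma_k|)\le\rho\Lambda^{-2}$, the equation $\partial_2h_{k-1}(x,y)+\partial_1h_k(y,z)=0$ has a holomorphic solution $z(x,y)$, real at real points, with $|z-\gamma_{k+1}|\le\Lambda e$.
\end{lemma}

\begin{proof}
Let $P(x,y,z)$ be the left side and $\beta=\partial_{12}h_k(\gamma_k,\gamma_{k+1})\le-1/K$. By \Atwo,
\begin{equation}\label{base}
|\partial_{12}h_k(y,z)-\beta|\le 2K\rho/\Lambda\le|\beta|/2\quad\text{if}\quad|y-\gamma_k|,\ |z-\gamma_{k+1}|\le\rho/\Lambda .
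\end{equation}
So $z\mapsto z-P/\beta$ is a $\frac12$-contraction on the disc $|z-\gamma_{k+1}|\le\rho/\Lambda$. It moves the centre by at most $3K^2e=\Lambda e/2\le\rho/(2\Lambda)$, and its fixed point has the stated properties.
\end{proof}

\section{Global Optimal Control of Impulsive Hybrid Systems on Surfaces}\label{sec4}

\subsection{Pieces and Charts}

A \emph{piece} is a nonempty subset $F$ of $\Op$ which contains every element of $\Op$ lying between two of its elements. Its \emph{widths} are $w_k(F)=\operatorname{diam}\{\gamma_k:\gamma\in F\}$. Since $\Op$ is totally ordered, two partitions into $N$ and $N'$ pieces have a common refinement into at most $N+N'$ pieces. Likewise, a cover of a piece by $N$ subpieces can be refined to a partition into at most $2N+1$ pieces. A piece is \emph{thin} if all its widths are at most
\[
\omega:=\rho\Lambda^{-L-2}.
\]

\begin{definition}\label{chart}
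Let $0\le i<j\le L-1$. A \emph{chart} of a piece $F$ on $[i,j]$ consists of two open discs $\Delta_i,\Delta_j\subset\C$ with real centres, and holomorphic functions $X_l(x_i,x_j)$, $i\le l\le j$, on $\Delta_i\times\Delta_j$, real at real points, such that:
\begin{itemize}
\item[(C1)] $X_i=x_i$, $X_j=x_j$, $(X_l,X_{l+1})\in\Nb$ for $i\le l<j$, and (\ref{EL}) holds at the indices $i<l<j$;
\item[(C2)] for $\gamma\in F$, the points $\gamma_i,\gamma_j$ lie in the closed concentric discs of half the radii, and $X_l(\gamma_i,\gamma_j)=\gamma_l$ for all $l$;
\item[(C3)] the \emph{generating function} $\Phi=\sum_{l=i}^{j-1}h_l(X_l,X_{l+1})$ satisfies $|\partial_{12}\Phi+a|\le a/2$ for some constant $a>0$.
\end{itemize}
\end{definition}

A subpiece of $F$ inherits the charts of $F$, and is thin if $F$ is thin. By (C1),
\begin{equation}\label{gen}
\partial_1\Phi=\partial_1h_i(X_i,X_{i+1}),\qquad\partial_2\Phi=\partial_2h_{j-1}(X_{j-1},X_j).
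\end{equation}

\subsection{Preliminary Lemmas}

Away from its zeros, a bounded holomorphic function is nearly constant on discs of controlled size, and the zeros can be counted. The next lemma gives a similar covering when the function changes with the base point. No regularity is assumed of the set $Y$.

\begin{lemma}\label{cover}
Let $\eta=10^{-4}$, $Y\subset[-\eta,\eta]$ and $0<\tau\le M/2$. For each $s\in Y$ let $f_s$ be holomorphic near $\overline\D$, real on the real axis, and bounded by $M$ on $\overline\D$. Let $d(s,t)$ be the maximum of $|f_s|$ on the real segment with ends $s$ and $t$, and assume that
\begin{equation}\label{drift}
\max_{\overline\D}|f_s-f_t|\le\eta\,d(s,t),\qquad s,t\in Y.
\end{equation}
Then $Y$ is covered by $O(\log^5(M/\tau))$ intervals $I$, with an absolute implied constant. Each has a base point $s\in Y\cap I$ and is of one of two types:
\begin{itemize}
\item[(a)] $I=[s-\ell,s+\ell]$ with $0<\ell\le\eta$, $f_s(s)\ne0$, and $|f_s(y)-f_s(s)|\le|f_s(s)|/20$ for all complex $y$ with $|y-s|\le10\ell$;
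\item[(b)] $I\subset[-\eta,\eta]$ and $|f_s|\le32\tau$ on $I$.
\end{itemize}
\end{lemma}

\begin{proof} See Appendix \ref{appB}. \end{proof}

\begin{lemma}\label{merge}
Let $0\le i<k<j\le L-1$, and let the piece $F$ have charts on $[i,k]$ and on $[k,j]$. Then $F$ can be partitioned into $O((L+\log(1/\rho))^5)$ pieces, each of which is thin or has a chart on $[i,j]$.
\end{lemma}

\begin{proof} We solve the jump condition on $\Sw_k$ for the $k$th switching state, using the order of $\Op$ to verify (\ref{drift}). The details are in Appendix \ref{appC}. \end{proof}

\subsection{Statement of the Main Theorem}

\begin{theorem}\label{main}
Consider an impulsive hybrid system with $L\ge2$ arcs satisfying \Aone\ and \Atwo. The set $\Op$ of globally optimal sequences from the initial state to all points of $\Sw_L$ is covered by at most
\[
\rho^{-2}L^{C\log L}
\]
analytic families, where $C$ depends only on $B$ and $K$.
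\end{theorem}

\begin{proof}
For $0\le i<j\le L-1$, let $N(i,j)$ be the least size of a partition of $\Op$ into pieces which are thin or have a chart on $[i,j]$.

The widths of $\Op$ are at most $2BL$. Hence it splits into $O(L/\rho)$ pieces with $w_k,w_{k+1}\le\rho/(2\Lambda)$. By (\ref{base}), the discs of radius $\rho/\Lambda$ about any element of such a piece form a chart on $[k,k+1]$. So $N(k,k+1)=O(L/\rho)$.

For $i<k<j$, take the common refinement of the partitions for $[i,k]$ and $[k,j]$. Each of its pieces is thin or has both charts. With $\nu=\log(1/\rho)$, Lemma \ref{merge} gives
\[
N(i,j)\le C(L+\nu)^5\big(N(i,k)+N(k,j)\big).
\]
Apply this along a balanced bisection of $[0,L-1]$. With $q=5\lceil\log_2L\rceil$ we have $(L+\nu)^q\le L^q(1+\nu)^q\le L^q\,q!\,e^{1+\nu}$, and so $N(0,L-1)\le\rho^{-2}L^{C\log L}$. It remains to cover each piece $F$ of the resulting partition by $O(1)$ families.

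If $F$ is thin, choose $\gamma\in F$ and put $X_0=0$ and $X_1(t)=\gamma_1+2\omega t$. Lemma \ref{step} defines $X_2,\dots,X_L$ successively on $\D$, with $|X_k-\gamma_k|\le2\omega\Lambda^{k-1}\le\rho\Lambda^{-2}$. This family covers $F$, since a real extremal is determined by its first two terms.

If $F$ has a chart on $[0,L-1]$, set $x_0=0$ and rescale $\Delta_{L-1}$ to $\D$. This gives functions $X_0,\dots,X_{L-1}$ satisfying (\ref{lip}), and each $\gamma\in F$ has a parameter $t_0\in[-\frac12,\frac12]$. Put $c=\Lambda^{-2}/8$. On the disc $|t-t_0|<c$, Lemma \ref{step} supplies $X_L$. After rescaling, this is an analytic family which covers all elements of $F$ with parameter within $c/2$ of $t_0$. A maximal $c/2$-separated set of such parameters has $O(1)$ elements.
\end{proof}

The hypotheses are invariant under reversal of the chain. The theorem therefore also describes the optimal synthesis to a fixed target from all points of $\Sw_0$.

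\subsection{Computation of the Global Optimum}

An \emph{oracle} for the arc costs returns $h_k(x,x')$, to a requested number of binary digits, at any rational point of the band. Each call is charged for the digits written and read. For the systems of Proposition \ref{classes}, a call is a two-point problem between consecutive switching curves, of the kind solved in each iteration of an HMP algorithm.

\begin{theorem}\label{alg}
Assume \Aone\ and \Atwo, and let an oracle for the arc costs be given. For $n\ge1$, a deterministic algorithm computes, in at most $L^{C\log L}(n/\rho)^{C_0}$ bit operations, a piecewise polynomial function within $2^{-n}$ of $v_L$ on $\Sw_L$. Within the same bound it computes, for any target $s_L$ given by $n$ binary digits, switching states with
\[
\sum_{k<L}c_k(s_k,s_{k+1})\le v_L(s_L)+2^{-n}.
\]
Here $C$ depends only on $B$ and $K$, and $C_0$ is absolute.
\end{theorem}

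\begin{corollary}\label{smooth}
Let $r\ge6$. Suppose that \Aone\ holds with the band $|x'-x|<B+3$. In place of \Atwo, suppose that on this band the $h_k$ are $C^r$, their derivatives of orders $0,\dots,r$ are bounded by $K$, and $\partial_{12}h_k\le-1/K$. Then, given the oracle, the tasks of Theorem \ref{alg} can be performed with accuracy $\epsilon=2^{-n}$ in $L^{C\log L}\epsilon^{-C_0/r}$ bit operations, where $C=C(B,K,r)$ and $C_0$ is absolute.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{alg} and Corollary \ref{smooth}] See Appendix \ref{appD}. \end{proof}

The systems of Proposition \ref{classes}, with $C^\infty$ instead of analytic data, satisfy the hypotheses of the corollary for every $r$.

\section{Impulsive Hybrid Systems in Dimension Three}\label{sec5}

Let $\M=\T^2\times\R$ be flat, with coordinates $(\theta,z)$. In every discrete state let $\dot x=u$, $|u|\le1$, and let the cost be the elapsed time. Take $\Sw_k=\{z=k\}$ and
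\[
\zeta_k(\theta,z)=(\psi_k(\theta),\,z+1-H_k(\theta)),
\]
where $\psi_k$ is an analytic diffeomorphism and $H_k$ is analytic with $\frac12\le H_k<1$. Optimal arcs are straight and transversal, and
\[
c_k(\theta,\theta')=\big(H_k(\theta)^2+\dist(\psi_k(\theta),\theta')^2\big)^{1/2}.
\]
With $\T$ in place of $\T^2$ one has $\partial_{12}h=-H\,(H\psi'+(x'-\psi)H')/h^3$. So \Aone\ and \Atwo\ hold for any finite list of such planar jumps with $\psi'>0$, provided that $H'$ is small enough.

On $\T^2$ write $\theta=(\alpha,\beta)$, and use the projective coordinates $\xi_1=\tan\pi\alpha$ and $\xi_2=\tan\pi\beta$. Fix a rational $\kappa\in(0,\frac14]$, as small as we like. The constants in this section may depend on $\kappa$. We use five analytic diffeomorphisms $R^{\pm1},T^{\pm1},A$ of $\T^2$, each changing one coordinate:
\[
R:\ \xi_1\mapsto\xi_1/2,\qquad T:\ \xi_2\mapsto2\xi_2,\qquad A:\ \xi_2\mapsto\xi_2+\sin2\pi\alpha .
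\]
We take $H=\frac12+\kappa\cos^22\pi\alpha$ for $A$, and $H=\frac12$ for the other four. A word of length $L$ in these letters specifies a hybrid system. We set $s_0=(\frac14,0)$. As in \cite{CR}, paths will split at negligible cost while one coordinate records the choices made.

A \emph{program} is a list of $r$ words in $T^{\pm1}$ and $A$, called \emph{blocks}, each containing $A$. Let $m$ be their total length. Before each block, and after the last, insert $p$ letters $R$ followed by $p$ letters $R^{-1}$. Then $L=m+2p(r+1)$. For $e\in\{\pm1\}^r$, let $\beta(e)$ be the value obtained from $\beta=0$ by applying the blocks in order, with $\alpha=e_i/4$ in block $i$.

\begin{lemma}\label{program}
There is an integer constant $C_1$ such that, for $p=C_1m$:
\begin{itemize}
\item[(i)] $v_L(\frac14,\beta(e))\le L/2+2^{-p}$ for every $e$;
\item[(ii)] if a sequence $\theta_k=(\alpha_k,\beta_k)$ starting at $s_0$ has cost at most $L/2+4\cdot2^{-p}$, there is $e$ such that $\dist(\alpha_k,e_i/4)<\frac18$ throughout block $i$, for each $i$, and $\dist(\beta_L,\beta(e))<2^{-m-2}$.
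\end{itemize}
\end{lemma}

\begin{proof}
(i) Take $\theta_{k+1}=\psi_k(\theta_k)$, except after the last letter $R$ of each inserted word. There $\xi_1=\pm2^{-p}$, and we give it the sign required by the next block, or the positive sign in the last inserted word. This moves $\alpha$ by at most $2^{-p}$, so the arc costs at most $\frac12+4^{-p}$. All other arcs cost $\frac12$, and $(r+1)4^{-p}\le2^{-p}$.

(ii) Put $\epsilon^2=4\cdot2^{-p}\le1$. Every arc costs at least $\frac12$, and hence at most $\frac12+\epsilon^2$. Thus $\dist(\psi_k(\theta_k),\theta_{k+1})\le2\epsilon$ for all $k$, and $\kappa\cos^22\pi\alpha_k\le\epsilon^2$ at each letter $A$. The jumps in a block leave $\alpha$ fixed. So throughout block $i$, $\alpha_k$ is within $O(m\epsilon)$ of $e_i/4$ for one sign $e_i$.

Let $\delta_k$ be the distance from $\beta_k$ to the corresponding value in the computation of $\beta(e)$. At an inserted letter, $\delta_{k+1}\le\delta_k+2\epsilon$. At each of the $m$ other letters, $\delta_{k+1}\le C_2(\delta_k+m\epsilon)$, with $C_2\ge1$ independent of $p$. Hence $\delta_L\le2mLC_2^m\epsilon$. Since $L\le5pm$ and $\epsilon=2^{1-p/2}$, both conclusions hold when $C_1$ is large.
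\end{proof}

\begin{theorem}\label{hard}
For the minimum time systems specified by words in these five jumps:
\begin{itemize}
\item[(i)] for infinitely many $L$ there is a word for which the optimal sequences starting at $s_0$ include $2^{\Omega(\sqrt L)}$ that are pairwise at least $\frac14$ apart in the maximum distance;
\item[(ii)] given a word of length $L$, it is NP-hard to compute $v_L(\frac14,0)$ within $2^{-L}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let each block be $T$ followed by $A$, so that $m=2r$ and $L=O(r^2)$. The numbers $\tan\pi\beta(e)=\sum_ie_i2^{r-i}$ are distinct integers of modulus less than $2^r$. Hence the points $\beta(e)$ are at least $4^{-r}/\pi>2^{-m-2}$ apart. By Lemma \ref{program}, an optimal sequence ending at $(\frac14,\beta(e))$ has sign vector $e$. Sequences with different sign vectors are at least $\frac14$ apart in some block.

(ii) We reduce from \textsc{Partition} \cite{Karp}, which asks whether given positive integers $a_1,\dots,a_r$ admit signs with $\sum e_ia_i=0$. For each term $2^l$ in the binary expansion of $a_i$, put into block $i$ the letter $T^{-1}$ repeated $l$ times, then $A$, then $T$ repeated $l$ times. The whole word has polynomial length, and $\tan\pi\beta(e)=\sum e_ia_i$.

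If a partition exists, then $v_L(\frac14,0)\le L/2+2^{-p}$. Otherwise every $\beta(e)$ is at least $\frac14$ from $0$, and Lemma \ref{program}(ii) gives $v_L(\frac14,0)>L/2+4\cdot2^{-p}$. Since $L\ge p$, accuracy $2^{-L}$ separates the two cases.
\end{proof}

The two-parameter analogue of Definition \ref{family} obeys a Lipschitz bound like (\ref{lip}), so each family covers boundedly many of the sequences in (i). Thus Theorem \ref{main} fails in dimension three. By (ii), so does Theorem \ref{alg}, unless every problem in NP can be solved in quasi-polynomial time.

\appendix

\section{Proof of Proposition \ref{classes}}\label{appA}

Orient the annuli successively so that every jump is increasing, and lift each jump to a map $\psi$ of $\R$ with $|\psi(x)-x|\le2$. Let $g(x,x')$ be the least running cost between lifted entry and exit points, and put $h_k(x,x')=\sigma_k(x)+g(\psi(x),x')$. We show that the minimum of $g$ over lifts is attained with $|x'-x|$ bounded, which fixes $B$. We also show that $g$ is analytic, with $\partial_{12}g<0$, for $|x'-x|\le B+6$. Only finitely many functions $h_k$ occur, so compactness modulo translation then gives $K$ and $\rho$.

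\textit{Kind (i)}. With $z$ as independent variable the cost is $\int(\frac12m_2\theta_z^2+m_1\theta_z+m_0)\,dz$, where the $m_i(z,\theta)$ are analytic and $m_2=a/c^2>0$. Cut the annulus into strips $[z_0,z_0+\delta]\times\T$ by trivial switchings, and put $z=z_0+\delta t$. Then $\delta$ times the cost in a strip is
\[
\int_0^1\big(\tfrac12m_2\theta_t^2+\delta m_1\theta_t+\delta^2m_0\big)\,dt .
\]
At $\delta=0$ this is the energy of a periodic metric on the line. Any two points are then joined by exactly one extremal, which is nondegenerate. Its value is $g_0=\frac12(\int_x^{x'}\sqrt{m_2(z_0,\theta)}\,d\theta)^2$, and $\partial_{12}g_0<0$.

The perturbed functional differs from the energy by $O(\delta)$ times one plus the energy. So for small $\delta$ the best lift has $|x'-x|\le2$. Minimizers exist by the direct method. For $|x'-x|\le B+6$ their derivatives are bounded in $L^2$, and the Euler--Lagrange equation $\theta_{tt}=O(1+\theta_t^2)$ then bounds their first and second derivatives uniformly. They therefore converge in $C^1$ to the unperturbed extremal as $\delta\to0$, uniformly in $(z_0,x,x')$. For small $\delta$, the analytic implicit function theorem shows that they are unique and depend analytically on $(x,x')$, and that $\delta g$ is $C^2$-close to $g_0$.

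\textit{Kind (ii)}. The annulus lifts to a convex strip in a Hadamard surface. Consider a geodesic segment joining its two boundary curves. If it were tangent to the boundary somewhere, it would miss the interior of the strip and hence lie in one boundary curve, which is impossible. So it meets the boundary only at its ends, and transversally. It is therefore admissible, and $g$ is the distance, which is analytic and tends to infinity with $|x'-x|$. Transversality and the absence of conjugate points give $\partial_{12}g\ne0$ on $\R^2$. The sign is negative because the integral of $\partial_{12}g$ over $[0,n]^2$ equals $2g(0,0)-g(0,n)-g(n,0)$, which is negative for large integers $n$.

For $C^\infty$ data the same arguments give a $C^\infty$ function $g$ with the other properties unchanged. \qed

\section{Proof of Lemma \ref{cover}}\label{appB}

Let $D$ be the least integer with $5M2^{-D}\le\eta\tau$, so that $D=O(\log(M/\tau))$. Put
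\[
\varphi_s(y)=f_s(y)+5My^D .
\]
Then $|\varphi_s|\le6M$ on $\overline\D$, $|\varphi_s|\ge4M$ on $\partial\D$, and $|\varphi_s-f_s|\le\eta\tau$ for $|y|\le\frac12$. By Rouch\'e's theorem, $\varphi_s$ has exactly $D$ zeros in $\D$, counted with multiplicity. A \emph{level} is a number $\lambda=2^{-m}M\ge\tau$ with $m\ge0$ an integer. There are at most $D$ levels. Put $Y_\lambda=\{t\in Y:|f_t(t)|\le\lambda\}$.

\textit{Step 1: few functions are needed at each level.} Fix $\lambda$. For a finite nonempty $T\subset Y_\lambda$ let $d(T)=\max_{s,t\in T}d(s,t)$. Call $T$ \emph{separated} if $d(\{s,t\})>16\lambda$ for all distinct $s,t\in T$. We prove the following by induction on $\#T$.

\begin{quote}
Let $T$ be separated and let $U\subset\D$ be an open set containing $T$. Suppose that $|\varphi_t|\ge\max(d(T)/4,4\lambda)$ on $\partial U$ for all $t\in T$. Then each $\varphi_t$, $t\in T$, has at least $\#T$ zeros in $U$.
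\end{quote}

If $T=\{t\}$, this follows from $|\varphi_t(t)|\le2\lambda$ and the minimum modulus principle. Otherwise let $d=d(T)>16\lambda$, and choose $s,s'\in T$ with $d(s,s')=d$. By (\ref{drift}), any two of the functions $\varphi_t$, $t\in T$, differ by at most $\eta d$ on $\overline\D$. Put
\[
\Omega=\{y\in\D:|\varphi_s(y)|<d/2\}.
\]
For $t\in T$ we have $|\varphi_s(t)|\le2\lambda+\eta d<d/2$, so $T\subset\Omega$. On the other hand, there is a real $c$ between $s$ and $s'$ with $|\varphi_s(c)|\ge d-\lambda>d/2$.

The points $s$ and $s'$ lie in different components of $\Omega$. Indeed, $\Omega$ is symmetric under conjugation, so a path joining them in $\Omega$ could be folded into the closed upper half plane. Together with its mirror image it would form a closed curve in $\Omega$ winding once around $c$. The maximum principle would then give $|\varphi_s(c)|\le d/2$.

Let $U_1$ be the intersection of $U$ with the component of $\Omega$ containing $s$, and let $U_2=(U\cap\Omega)\setminus U_1$. These disjoint open sets divide $T$ into nonempty parts $T_1$ and $T_2$. A point of $\partial U_i$ either lies on $\partial U$ or satisfies $|\varphi_s|=d/2$. Hence, for all $t\in T$,
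\[
|\varphi_t|\ge d/4\ge\max(d(T_i)/4,4\lambda)\quad\text{on }\partial U_i .
\]
By induction, $\varphi_t$ has at least $\#T_i$ zeros in $U_i$ when $t\in T_i$. By Rouch\'e's theorem, all the $\varphi_t$, $t\in T$, have the same number of zeros in $U_i$. Adding over $i=1,2$ completes the induction.

Taking $U=\D$ shows that a separated set has at most $D$ elements. Choose a maximal one, $T_\lambda$, taken to be empty if $Y_\lambda$ is empty. Then
\begin{equation}\label{net}
\text{for each }t\in Y_\lambda\text{ there is }s\in T_\lambda\text{ with }d(s,t)\le16\lambda .
\end{equation}

\textit{Step 2: the lowest level.} The lowest level satisfies $\lambda<2\tau$. By (\ref{net}), its set $Y_\lambda$ is covered by at most $D$ intervals of type (b).

\textit{Step 3: the other levels.} Each remaining $t\in Y$ satisfies $\lambda/2<|f_t(t)|\le\lambda$ for some level $\lambda$. Fix $\lambda$ and $s\in T_\lambda$, and consider those $t$ of this level for which $d(s,t)\le16\lambda$. With $g=\varphi_s$ we have
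\begin{equation}\label{close}
|g-f_t|\le17\eta\lambda\ \text{ for }|y|\le\tfrac12,\qquad\lambda/3\le|g(t)|\le2\lambda .
\end{equation}
Let $\varrho(t)$ be the smaller of $\frac14$ and the distance from $t$ to the zeros of $g$ in $\D$. Since $|g'|\le12M$ for $|y|\le\frac12$, we have $\varrho(t)\ge\lambda/(36M)\ge2^{-D}$.

On the disc $|y-t|<\varrho(t)$, the branch of $\log(g(y)/g(t))$ vanishing at $t$ has real part at most $\log(18M/\lambda)\le D$. Put $\ell(t)=\eta\varrho(t)/D$. By the Borel--Carath\'eodory inequality, this logarithm has modulus at most $40\eta$ for $|y-t|\le10\ell(t)$. There $|g(y)-g(t)|\le100\eta\lambda$, and (\ref{close}) gives
\[
|f_t(y)-f_t(t)|\le134\eta\lambda\le\lambda/40\le|f_t(t)|/20 .
\]
So $[t-\ell(t),t+\ell(t)]$ is of type (a), with base point $t$.

For an integer $2\le m\le D$, the points under consideration with $2^{-m}\le\varrho(t)<2^{1-m}$ lie in at most $D$ intervals of length $2^{2-m}$. For $m>2$ these intervals are centred at the real parts of the zeros, and for $m=2$ one interval contains $Y$. A maximal $\eta2^{-m}/D$-separated subset of these points has $O(D^2)$ elements, and their intervals cover the rest. Summing over $m$, $s$ and $\lambda$ gives $O(D^5)$ intervals. \qed

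\section{Proof of Lemma \ref{merge}}\label{appC}

\textit{Step 1: normalization.} Let $\Phi^-(x_i,x_k)$ and $\Phi^+(x_k,x_j)$ be the two generating functions. Let $r_i$ and $r_j$ be the radii of the discs for $x_i$ and $x_j$, and let $r$ be the smaller of the two radii for $x_k$. By (C2), $w_i\le r_i$, $w_k\le r$ and $w_j\le r_j$. After partitioning $F$ into a bounded number of pieces, we may assume that
\[
w_i\le10^{-7}r_i,\qquad w_k\le10^{-7}r,\qquad w_j\le10^{-7}r_j .
\]
Fix $\gamma^0\in F$, and use the variables $x=x_i$, $y=200(x_k-\gamma^0_k)/r$ and $z=x_j$. On the polydisc
\[
\Delta=\{|x-\gamma^0_i|\le r_i/100,\ |y|\le2,\ |z-\gamma^0_j|\le r_j/100\}
\]
define
\[
G(x,y,z)=\partial_2\Phi^-(x_i,x_k)+\partial_1\Phi^+(x_k,x_j).
\]
By (\ref{gen}), $G$ is the left side of (\ref{EL}) at index $k$. Hence $|G|\le2K$, and $G$ vanishes at the points given by elements of $F$.

We have $G_x=\partial_{12}\Phi^-$ and $G_z=\partial_{12}\Phi^+$. Let $-a$ and $-b$ be their values at $\gamma^0$. Then $a,b>0$, and (C3) with Cauchy's estimate gives
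\begin{equation}\label{Gx}
|G_x+a|\le a/10,\qquad|G_z+b|\le b/10\qquad\text{on }\Delta .
\end{equation}
Cauchy's estimate in $y$ now gives, on the part of $\Delta$ where $|y|\le1$,
\begin{equation}\label{Gxy}
|G_{xy}|\le a/10,\qquad|G_{zy}|\le b/10,\qquad|G_y|\le2K .
\end{equation}

We also need a lower bound for $b$. In the chart on $[k,j]$ let $\xi_l=\partial X_l/\partial x_j$ at $\gamma^0$, so that $\xi_k=0$ and $\xi_j=1$. Differentiating (\ref{EL}) gives $|\xi_{l+1}|\le3K^2\max(|\xi_l|,|\xi_{l-1}|)$. Therefore $|\xi_{k+1}|\ge(3K^2)^{-(j-k-1)}$. By (\ref{gen}), $b=|\partial_{12}h_k|\,|\xi_{k+1}|\ge\Lambda^{-L}$.

\textit{Step 2: use of the order.} Let $Y\subset[-\eta,\eta]$ be the set of $y$-coordinates of the elements of $F$. By Lemma \ref{order}, the map from $F$ to $Y$ is an increasing bijection. For $\gamma\in F$ with coordinate $s$, put $f_s(y)=G_y(\gamma_i,y,\gamma_j)$.

Let $\gamma'\in F$ have coordinate $t\ne s$, and put $E(s,t)=a|\gamma'_i-\gamma_i|+b|\gamma'_j-\gamma_j|$. Since $G$ vanishes at both $\gamma$ and $\gamma'$,
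\[
\int_s^tf_s(y)\,dy=G(\gamma_i,t,\gamma_j)-G(\gamma'_i,t,\gamma'_j).
\]
Both $\gamma'_i-\gamma_i$ and $\gamma'_j-\gamma_j$ have the sign of $t-s$ or vanish. Their contributions therefore cannot cancel, and (\ref{Gx}) yields
\begin{equation}\label{flux}
\frac{9}{10}\,\frac{E(s,t)}{|t-s|}\le\frac1{t-s}\int_s^tf_s(y)\,dy\le d(s,t).
\end{equation}
By (\ref{Gxy}), $|f_s-f_t|\le E(s,t)/10\le|t-s|\,d(s,t)/9\le\eta\,d(s,t)$ on $\overline\D$. This is (\ref{drift}).

Apply Lemma \ref{cover} with $M=2K$ and $\tau=\omega\Lambda^{-2L}$. It gives $O((L+\log(1/\rho))^5)$ intervals $I$. Let $F'$ be the piece corresponding to $Y\cap I$, and let $\gamma\in F'$ correspond to the base point $s$. It suffices to show that $F'$ is thin or has a chart on $[i,j]$.

\textit{Step 3: type (b).} For $t\in Y\cap I$, (\ref{flux}) gives $E(s,t)\le\frac{10}9\cdot2\eta\cdot32\tau\le\tau/2$. Hence $w_j(F')\le\tau/b\le\tau\Lambda^L$. Since $0<j<L$, (\ref{harnack}) shows that $F'$ is thin.

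\textit{Step 4: type (a).} If $F'$ has one element, it is thin. Otherwise (\ref{flux}) shows that $f:=f_s(s)$ is positive, and that $E(s,t)\le\frac{10}{9}\cdot\frac{21}{20}\ell f=\frac76\ell f$ for $t\in Y\cap I$. Choose radii $r'_i$ and $r'_j$ slightly larger than $2\sup_{\gamma'\in F'}|\gamma'_i-\gamma_i|$ and $2\sup_{\gamma'\in F'}|\gamma'_j-\gamma_j|$. We can arrange that
\[
ar'_i+br'_j\le5\ell f,
\]
and that the discs of these radii about $\gamma_i$ and $\gamma_j$ lie in the corresponding factors of $\Delta$. For $(x,z)$ in these discs and $|y-s|\le10\ell$, (\ref{Gx}) and (\ref{Gxy}) give
\[
|G_y(x,y,z)-f|\le f/20+\ell f/2\le f/10,\qquad|G(x,s,z)|\le\tfrac{11}2\ell f .
\]
Thus $y\mapsto y-G(x,y,z)/f$ is a contraction of the disc $|y-s|\le10\ell$ into itself. Its fixed point $y(x,z)$ is holomorphic, is real at real points, and is the only zero of $G(x,\cdot,z)$ in that disc.

Substitute the corresponding value of $x_k$ into the two given charts. The resulting functions satisfy (C1), since $G=0$. They satisfy (C2) for $F'$, by the uniqueness of the zero and the choice of radii. Their generating function $\Phi$ satisfies
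\[
-\partial_{12}\Phi=\frac{r}{200}\,\frac{G_xG_z}{G_y}=\frac{rab}{200f}\,\frac{(1+e_1)(1+e_2)}{1+e_3},\qquad|e_1|,|e_2|,|e_3|\le\frac1{10}.
\]
The last fraction differs from $1$ by at most $31/90<\frac12$, which proves (C3). \qed

\section{Proofs of Theorem \ref{alg} and Corollary \ref{smooth}}\label{appD}

We use two standard results. Sentences of the first order theory of the reals with a fixed number of variables can be decided in time polynomial in their length and in the degrees of their polynomials \cite{Ren}. Interpolation at the $d+1$ Chebyshev points of an interval has operator norm $O(\log(d+2))$ in the maximum norm \cite{Tref}.

Let $N\ge L$ be an integer to be chosen, and put $\epsilon_0=2^{-N}$. Moving the last point of an optimal sequence shows that each $v_m$ is $K$-Lipschitz. Put $v_0(x)=K\dist(x,\Z)$. Then
\begin{equation}\label{bellman}
v_{m+1}(y)=\min_{|x-y|\le B}\big(v_m(x)+h_m(x,y)\big),\qquad0\le m<L.
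\end{equation}
For $m\ge1$ this follows from \Aone. For $m=0$ one also uses that moving $x$ to the nearest integer stays in the band and increases $h_0$ by at most $v_0(x)$.

\textit{Step 1: existence of small approximations.} We claim that for each $m$, the interval $[0,1]$ can be divided into at most $P=L^{C\log L}(N/\rho)^{O(1)}$ intervals, on each of which $v_m$ is within $\epsilon_0$ of a polynomial of degree at most $d=O(N)$. The exponent $O(1)$ is absolute.

Apply Theorem \ref{main} to the first $m$ arcs. For $m=1$, $O(1/\rho)$ affine families suffice. Let $X$ be one of the families. Cover $[-\frac12,\frac12]$ by a bounded number of intervals $\{t_0+y/4:|y|\le\eta\}$ with $|t_0|\le\frac12$. The endpoint $Z(y)=X_m(t_0+y/4)$ and the cost $\widehat W(y)=W(X(t_0+y/4))$ are holomorphic and $O(L)$ for $|y|<2$. For real $y$ we have $\widehat W(y)\ge v_m(Z(y))$, with equality at optimal sequences.

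Apply Lemma \ref{cover} with $Y=[-\eta,\eta]$, $f_s=Z'$ for all $s$, $M=O(L)$ and $\tau=\epsilon_0/K$. It gives $O(N^5)$ intervals $I$. For type (b), $v_m$ is within $\epsilon_0$ of the constant $v_m(Z(s))$ on $Z(I)$. For type (a), the contraction principle gives a holomorphic inverse of $Z$ on the disc of radius $9\ell|Z'(s)|$ about $Z(s)$, while $Z(I)$ lies within $2\ell|Z'(s)|$ of the centre. Hence $\widehat W\circ Z^{-1}$ is within $\epsilon_0$ on $Z(I)$ of its Taylor polynomial of degree $O(N)$.

Reduce the intervals $Z(I)$ modulo $1$, which splits each into $O(L)$ parts. Each resulting polynomial is at least $v_m-\epsilon_0$ on its interval. Every point is the endpoint of a covered optimal sequence, so at every point one of the polynomials is at most $v_m+\epsilon_0$. Their lower envelope is therefore within $\epsilon_0$ of $v_m$. The lower envelope of $P_0$ polynomials of degree at most $d$, each defined on an interval, has $O(P_0^2d)$ polynomial parts. This proves the claim.

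\textit{Step 2: the algorithm.} We construct periodic piecewise polynomial functions $\tilde v_m$ with $|\tilde v_m-v_m|\le e_m$, starting from $\tilde v_0=v_0$ and $e_0=\epsilon_0$. Using the oracle and tensor Chebyshev interpolation on $O(\rho^{-2})$ small squares, we obtain a piecewise polynomial $\tilde h_m$ of degree $O(N)$ which is within $\epsilon_0$ of $h_m$ for $0\le y\le1$ and $|x-y|\le B$. On the boundaries of cells we take the least of the adjacent values, both for $\tilde h_m$ and for $\tilde v_m$. Let $u$ be the right side of (\ref{bellman}) with $\tilde v_m$ and $\tilde h_m$ in place of $v_m$ and $h_m$. Then $|u-v_{m+1}|\le2e_m$.

Given a dyadic interval $J\subset[0,1]$, evaluate $u$ within $\epsilon_0$ at rational points of $J$ within $\epsilon_0$ of its $d+1$ Chebyshev points. This gives the values of $v_{m+1}$ at the Chebyshev points with error $O(e_m)$. Let $Q_J$ be the interpolant of these values, with coefficients rounded so as to change it by at most $\epsilon_0$ on $J$. If $v_{m+1}$ is within $\epsilon_0$ on $J$ of a polynomial of degree at most $d$, then
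\begin{equation}\label{test}
|Q_J-u|\le C_3Ne_m\quad\text{on }J,
\end{equation}
where $C_3$ is an integer constant. Starting with $J=[0,1]$, accept $J$ if (\ref{test}) holds, and bisect it otherwise. The accepted polynomials define $\tilde v_{m+1}$, with $e_{m+1}=(C_3N+2)e_m$.

A rejected interval is longer than $\epsilon_0/K$, and contains in its interior a breakpoint of the partition of Step 1. So only $O(PN)$ intervals are examined, although the algorithm never finds that partition. Evaluating $u$ by bisection and testing (\ref{test}) require only first order sentences with a fixed number of variables. The coefficients are rounded afresh at each stage, so their lengths remain polynomial in $N$. The total work is therefore $L^{C\log L}(N/\rho)^{O(1)}$.

\textit{Step 3: the switching states.} Start from the target $x_L=s_L$. Given $x_{m+1}$, locate by bisection a rational $x_m$ within $\epsilon_0$ of a minimizer in the definition of $u(x_{m+1})$, using periodicity. Since $v_m$ and $h_m$ are Lipschitz,
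\[
v_m(x_m)+h_m(x_m,x_{m+1})\le v_{m+1}(x_{m+1})+O(e_m).
\]
Sum these inequalities and move $x_0$ to the nearest integer. By \Aone, the resulting switching states have cost at most $v_L(s_L)+O(Le_L)$. As $e_L=(C_3N+2)^L2^{-N}$, both errors are below $2^{-n}$ when $N$ is a large constant times $n+L^2$. This proves Theorem \ref{alg}.

\textit{Step 4: finite smoothness.} Under the hypotheses of Corollary \ref{smooth}, add to $h_k$ the convex function $\max(|x'-x|-B,0)^{r+1}$ of $x'-x$. This preserves the twist inequality and the minimum over lifts. Multiply the sum by a piecewise polynomial $C^r$ cutoff in $x'-x$, equal to $1$ for $|x'-x|\le B+2$ and supported in $|x'-x|<B+3$. The result extends periodically to a $C^r$ function of $(x,x'-x)$ on a two-dimensional torus, with Fourier coefficients $O((1+|\nu|)^{-r})$. From here on the constants may depend on $r$.

Let $\hat h_k$ be its trigonometric interpolant of degree $D$ in each variable on a uniform grid. Aliasing does not increase frequencies. Summing the coefficients therefore shows that the error is $O(D^{2-r})$ in $C^0$ and $O(D^{4-r})$ in $C^2$. It also shows that the derivatives of $\hat h_k$ of order at most three are bounded, independently of $D$, when the imaginary parts are smaller than $1/D$.

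For large $D$, the added term forces the minimum $\hat c_k$ of $\hat h_k$ over the lifts with $|x'-x|<B+2$ to be attained with $|x'-x|\le B+1$. Moreover $|\hat c_k-c_k|=O(D^{2-r})$. Thus $\hat c_k$ and $\hat h_k$ satisfy \Aone\ and \Atwo\ with $B+1$ in place of $B$, with $\rho=1/D$, and with a constant independent of $D$ in place of $K$. An oracle for $\hat h_k$ is obtained from $O(D^2)$ calls to the given one.

Take $D=\lceil C(L/\epsilon)^{1/(r-2)}\rceil$, so that the cost of every sequence changes by at most $\epsilon/4$. Theorem \ref{alg}, applied with accuracy $\epsilon/2$, takes $L^{C\log L}(Dn)^{O(1)}$ operations with an absolute exponent. This is at most $L^{C\log L}\epsilon^{-C_0/r}$ after increasing $C$. \qed

\end{document}
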